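# Tight Fixed-Parameter Bounds for Unsplittable Flow Cover with Few Task Sizes or Resource Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Unsplittable Flow Cover problem (UFP-cover), the edge demands of a path must be covered by at most $k$ tasks, each having a subpath and a size. Cristi, Mari and Wiese showed that the problem is fixed-parameter tractable when there are only $\Pi$ task sizes, and also when the demands may be reduced by a factor $1+\delta$. In the weighted case their algorithms lose a factor $1+\epsilon$ in the cost. Assuming FPT ≠ W[1], we show that the optimal dependence of the running time on these three quantities is $\Pi^{\Theta(k)}$, $(1/\delta)^{\Theta(k)}$ and $(1/\epsilon)^{\Theta(k)}$. The lower bounds hold for any fixed polynomial dependence on the input length, even with an additional computable factor $f(k)$. The upper bound for $\delta$ is a new algorithm, which improves on the known $k^{O(\frac k\delta\log k)}$. For task sizes 1 and 2 we prove that an algorithm subexponential in $k$ exists if and only if FPT = W[1], and that there is no polynomial kernel unless NP ⊆ coNP/poly.

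**Keywords** Unsplittable flow cover · Fixed-parameter algorithms · Lower bounds · Kernelization

## 1 Introduction

An instance of UFP-cover consists of a path $G=(V,E)$, a nonnegative integer demand $u_e$ for every edge, and a set $T$ of tasks. A task $i$ has a subpath $P(i)$ and a positive integer size $p_i$. Let $T_e$ be the set of tasks that use $e$, and write $p(S)=\sum_{i\in S}p_i$. A set $S\subseteq T$ is a *solution* if $p(S\cap T_e)\ge u_e$ for every edge $e$. We ask for a solution with at most $k$ tasks. In the *weighted case*, which we always name explicitly, tasks have positive integer costs $c_i$ and we ask for the cheapest such solution. The problem arises in caching and in resource allocation over time [1]. Throughout, $n$ is the input length.

Cristi, Mari and Wiese [4] proved that UFP-cover is W[1]-hard with parameter $k$, and they found two ways to make it tractable. If there are at most $\Pi$ different sizes, it can be solved in time $\Pi^{O(k)}n^{O(1)}$. Under *resource augmentation*, an algorithm must either cover the demands $u_e/(1+\delta)$ with at most $k$ tasks, or correctly report that $k$ tasks cannot cover the original demands. For this they give an algorithm with running time $k^{O(\frac k\delta\log k)}n^{O(1)}$. Both algorithms have weighted versions, whose output costs at most $1+\epsilon$ times as much as the cheapest solution with at most $k$ tasks.

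In this paper we determine how far these results can be improved. We assume $\delta,\epsilon\le 1/2$. The exponent in $n^{O(1)}$ is an absolute constant. The notation $o(k)$ stands for $k/\gamma(k)$, where $\gamma\ge1$ is computable, nondecreasing and unbounded.

### 1.1 Our Contribution

Our lower bounds come from simulating counters. The value of a counter is the vertex at which one task hands over to the next, and two counters exchange one base-$Q$ digit at a time. We can choose $Q$ freely. A small base gives few sizes, small demands and small costs, at the price of more tasks. This trade-off yields tight exponents from the assumption FPT ≠ W[1] alone (Sections 2, 3 and 5).

**Theorem 1** *Unless FPT = W[1], there is no computable function $f$ for which UFP-cover has an algorithm of one of the following kinds:*

*(a) an exact algorithm for sizes in $\{1,\dots,\Pi\}$ with running time $f(k)\,\Pi^{o(k)}n^{O(1)}$;*

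*(b) an algorithm under resource augmentation with running time $f(k)\,(1/\delta)^{o(k)}n^{O(1)}$;*

*(c) a $(1+\epsilon)$-approximation for the weighted case under resource augmentation with running time $f(k,\delta)\,(1/\epsilon)^{o(k)}n^{O(1)}$, even if all sizes are 1 or 2 and the output may contain any number of tasks.*

Thus the $\Pi^{O(k)}$ algorithm of [4] is optimal up to the constant in the exponent, and the loss of $1+\epsilon$ in the weighted case cannot be avoided.

The algorithm of [4] for resource augmentation is exponential in $1/\delta$, which is far from the bound in (b). We close this gap in Section 4. We decompose the path at the places where the load of a solution jumps. Within each part, the tasks can be ordered so that their sizes change slowly on average, and there are few such sequences of sizes.

**Theorem 2** *UFP-cover under resource augmentation can be solved in time $(1/\delta)^{O(k)}n^{O(1)}$. In the weighted case, a $(1+\epsilon)$-approximation with at most $k$ tasks can be found in time $(1/(\delta\epsilon))^{O(k)}n^{O(1)}$ under resource augmentation, and in time $(\Pi/\epsilon)^{O(k)}n^{O(1)}$ without it if there are at most $\Pi$ sizes.*

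For a constant number of sizes, the algorithm of [4] takes time $2^{O(k)}n^{O(1)}$. In Section 3 we identify the exact assumption under which this is optimal. Let $D=\max_e u_e$.

**Theorem 3** *The following statements are equivalent.*

1. *FPT = W[1].*
2. *For every fixed $\Pi$, UFP-cover with at most $\Pi$ sizes can be solved in time $2^{o(k)}n^{O(1)}$.*
3. *UFP-cover with sizes 1 and 2 can be solved in time $f(D)\,2^{o(k)}n^{O(1)}$ for some computable $f$.*

The same simulation rules out efficient preprocessing.

**Theorem 4** *Unless NP ⊆ coNP/poly, UFP-cover with sizes 1 and 2 has no polynomial kernel, and no polynomial compression, with parameter $k+D$.*

### 1.2 Other Related Work

UFP-cover has a polynomial-time 4-approximation [1] and a QPTAS for quasi-polynomially bounded data [9]. Li [11] gives a 2-approximation when each edge sees at most two sizes. Folwarczný and Sgall [7] proved that general caching in the fault model is NP-hard with page sizes 1, 2 and 3, and this carries over to UFP-cover.

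The packing version, UFP, is W[1]-hard parameterized by the solution size [14]. With profits, it is W[1]-hard parameterized by the maximum capacity [8], and it has no FPTAS parameterized by the path length unless FPT = W[1] [5]. Algorithms for packing on trees with few sizes or with resource augmentation appear in [12]. From the reductions in [4, 14] we take the idea of using demands to control the number of tasks on an edge.

Koana and Kumabe [10] showed that subexponential solvability is equivalent to FPT = W[1] for Set Cover, Unweighted Steiner Tree, Connected Vertex Cover and Directed $k$-Path, and they asked for further examples. Theorem 3 follows their scheme. One direction reduces from Clique with a logarithmic parameter, and the other cuts a tree into pieces and assembles them with a Clique algorithm. We do not use the Exponential Time Hypothesis, whose refutation is reported in [10]. Counter machines of a different kind serve as a source of reductions in [2].

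## 2 Counter Programs

Both of our reductions start from the following problem. A *counter program* has $w\ge2$ counters, a base $Q\ge2$ and $R$ steps. Step $t$ names two distinct counters $a_t,b_t$ and a positive integer *unit* $g_t$. Every counter is named in some step. For each counter $j$ and each $t\in\{0,\dots,R\}$, the program lists a nonempty set $X_{t,j}\subseteq\mathbb Z$ of *allowed values*. We require that $X_{0,j}=X_{R,j}=\{0\}$, and that $X_{t,j}=X_{t-1,j}$ for $j\notin\{a_t,b_t\}$.

Initially all counters are zero. In step $t$ we choose a digit $d\in\{0,\dots,Q-1\}$, add $dg_t$ to counter $a_t$, and subtract $dg_t$ from counter $b_t$. The choices form a *run* if every counter has an allowed value after every step.

Recall that Clique is W[1]-complete when parameterized by the clique size [6].

**Lemma 1** *Let $H$ be a graph with $N$ vertices and at least one edge. Let $\kappa,Q\ge2$ and $L$ be integers with $Q^L\ge N$. In time polynomial in $N,\kappa,L,Q$ we can construct a program with base $Q$, $w=\binom{\kappa+1}{2}$ counters and $R=2\kappa(\kappa-1)L$ steps that has a run if and only if $H$ has a $\kappa$-clique.*

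*Proof* Name the vertices $0,\dots,N-1$ and put $B=Q^L$. There is one counter for each $i\in\{1,\dots,\kappa\}$ and one for each unordered pair $\{i,j\}$ of distinct indices. Give the ordered pairs distinct numbers $\iota(i,j)\in\{0,\dots,\kappa(\kappa-1)-1\}$. The *targets* of counter $i$ are the numbers $v\sum_{j\ne i}B^{\iota(i,j)}$, where $v$ is a vertex. The targets of counter $\{i,j\}$ are the numbers $vB^{\iota(i,j)}+v'B^{\iota(j,i)}$, where $v$ and $v'$ are adjacent.

For $1\le t\le R/2$, let $(i,j)$ be the pair with $\iota(i,j)=\lfloor (t-1)/L\rfloor$. Set $a_t=i$, $b_t=\{i,j\}$ and $g_t=Q^{t-1}$. After step $t$, a counter of the first kind may hold any of its targets reduced modulo $Q^t$. A pair counter may hold the negative of any of its reduced targets. These sets change only for $a_t$ and $b_t$, since all other targets have digit zero at $Q^{t-1}$.

The second half of the program mirrors the first. Step $R+1-t$ is step $t$ with its two counters exchanged, and $X_{R-t,j}=X_{t,j}$.

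In a run, the $L$ digits chosen for $(i,j)$ in the first half spell a number $v_{ij}<B$. Consider the counters after step $R/2$. Counter $i$ forces all $v_{ij}$ to equal one vertex $v_i$, and counter $\{i,j\}$ forces $v_i$ and $v_j$ to be adjacent. So $H$ has a $\kappa$-clique. Conversely, a clique gives a run: write its digits in the first half and undo them in the second. □

## 3 Few Different Task Sizes

In this section we simulate a counter program by an unweighted instance. The difficulty is that a task may start before its predecessor ends, so that a counter loses value. We ensure that the sum of the counters can never increase. Since this sum starts and ends at zero, no loss can occur.

Arrange the counters in positions $1,\dots,w$. We replace step $t$ by at most $w-1$ *swaps* of adjacent positions, which bring $a_t$ immediately to the left of $b_t$, followed by the *transfer* itself. We insert *idle moves* so that every step becomes exactly $2w$ moves and no two non-idle moves are consecutive. There are $m=2wR$ moves, which we now index by $t$. Put $k=wm$.

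For $0\le t\le m$ and $1\le j\le w$, the *window* $W_{t,j}$ is a path. Its vertices are the allowed values, in increasing order, of the counter that is in position $j$ after move $t$. We obtain $G$ by joining the windows in lexicographic order of $(t,j)$. The edge from $W_{t,j}$ to the next window is the *bridge* $\beta_{t,j}$.

A task of *deficit* $d$ has size $Q-d$. Move $t$ has the following tasks, for every $x$ such that both endpoints exist.

| Move | Start | End | Deficit |
|---|---|---|---|
| any move not involving position $j$ | $x\in W_{t-1,j}$ | $x\in W_{t,j}$ | $0$ |
| swap of $j,j+1$ | $x\in W_{t-1,j}$ | $x\in W_{t,j+1}$ | $Q-1$ |
| | $x\in W_{t-1,j+1}$ | $x\in W_{t,j}$ | $0$ |
| transfer at $j,j+1$ with unit $g$, for each $0\le d<Q$ | $x\in W_{t-1,j}$ | $x+dg\in W_{t,j}$ | $d$ |
| | $x\in W_{t-1,j+1}$ | $x-(Q-1-d)g\in W_{t,j+1}$ | $d$ |

Let $\nu_e=j$ if $e=\beta_{0,j}$, let $\nu_e=w-j$ if $e=\beta_{m,j}$, and let $\nu_e=w$ otherwise. We define
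$$u_e=Q\nu_e-(Q-1).$$
Hence $e$ needs at least $\nu_e$ tasks. Exactly $\nu_e$ tasks cover it if and only if their total deficit is at most $Q-1$.

**Lemma 2** *If the program has a run, then the instance has a solution with $k$ tasks.*

*Proof* Follow each counter through the moves. This gives $w$ chains of $m$ tasks, in which every task starts where the previous one ends. In a transfer of digit $d$ we use the deficits $d$ and $Q-1-d$. Each edge $e$ is used by exactly $\nu_e$ tasks, and they belong to at most two consecutive moves. At most one of these moves is not idle, and its deficits sum to $Q-1$. □

For the converse, fix a solution $S$ with at most $k$ tasks. We first show that it has the intended shape.

**Lemma 3** *For each move $t$, the tasks of $S$ from this move have total deficit at most $Q-1$. Exactly one of them starts in each window $W_{t-1,j}$, and exactly one ends in each window $W_{t,j}$.*

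*Proof* The bridge $\beta_{t-1,w}$ is used precisely by the tasks of move $t$. Since $k=wm$, the set $S$ has exactly $w$ tasks from each move, and the bound on their deficit follows.

Let $\sigma_t(j)$ count those that start in a position at most $j$, and let $\tau_t(j)$ count those that end in a position at most $j$. Both equal $j$ for $j\in\{0,w\}$. For $0<j<w$, the bridges give
$$\sigma_1(j)\ge j,\qquad \sigma_{t+1}(j)\ge\tau_t(j)\quad(1\le t<m),\qquad \tau_m(j)\le j.$$
We have $\tau_t(j)=\sigma_t(j)$ unless move $t$ swaps $j$ and $j+1$. In that case $S$ has $z\le1$ tasks of deficit $Q-1$ from this move, and
$$\tau_t(j)=\sigma_t(j+1)-z,\qquad \sigma_t(j)=\tau_t(j-1)+z.$$
Induction on increasing $t$ gives $\sigma_t(j),\tau_t(j)\ge j$ for all $j$. Induction on decreasing $t$ gives $\sigma_t(j),\tau_t(j)\le j$ for all $j$. □

**Lemma 4** *The solution $S$ yields a run of the program.*

*Proof* Let $y_{t,j}$ and $x_{t,j}$ be the values at which tasks of $S$ end and start in $W_{t,j}$, respectively. For $0<t<m$, exactly $w-1$ other tasks pass over this window. Hence $x_{t,j}\le y_{t,j}$, since otherwise an edge between the two vertices would be used by only $w-1$ tasks.

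Moreover, $\sum_jy_{t,j}\le\sum_jx_{t-1,j}$. The two sums are equal for swaps and idle moves. For a transfer with deficits $d$ and $d'$, their difference is $(d+d'-(Q-1))g\le0$.

All $x_{0,j}$ and all $y_{m,j}$ are zero, so every one of these inequalities is tight. Thus each task starts where its predecessor ends, and $d'=Q-1-d$ in each transfer. The digits $d$ form a run. □

### 3.1 Lower Bounds

Lemmas 1–4 reduce Clique to UFP-cover with sizes in $\{1,\dots,Q\}$ and
$$D\le wQ,\qquad k=hL,\qquad\text{where } h=4w^2\kappa(\kappa-1).$$
Here $w$ and $h$ depend only on $\kappa$, and we may choose any $Q\ge2$ and $L$ with $Q^L\ge N$.

*Proof of Theorem 1(a) and (b)* Suppose that the exponent $o(k)$ is $k/\gamma(k)$. Let $L$ be the least positive integer with $\gamma(hL)\ge h$, and let $Q=\lceil N^{1/L}\rceil$. Then $L$ and $k$ are computable from $\kappa$, and $k/\gamma(k)\le L$.

Put $\Pi=Q$ and $\delta=1/(wQ)$. Then $u_e/(1+\delta)>u_e-1$ for every edge. Since the sizes are integers, resource augmentation has no effect. Both $\Pi^{k/\gamma(k)}$ and $(1/\delta)^{k/\gamma(k)}$ are at most
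$$(wQ)^L\le(2w)^LN.$$
Either algorithm would therefore solve Clique in time $F(\kappa)N^{O(1)}$ for a computable $F$. □

*Proof of Theorem 3, implications 2 ⇒ 3 ⇒ 1* The first implication is trivial. For the second, take $Q=2$ and $L=\lceil\log_2N\rceil$, so that $D\le2w$. If $\gamma(k)\ge h$, then $2^{k/\gamma(k)}\le 2^L\le2N$. Otherwise $k$ is bounded by a computable function of $\kappa$. Hence Clique is FPT. □

*Proof of Theorem 4* We use OR-cross-composition [3]. Suppose that any $t$ instances of an NP-hard problem, from one class of a polynomial equivalence relation, can be combined in polynomial time into one instance that expresses their OR. Suppose also that its parameter is polynomial in $\log t$ and the largest instance size. Then the target problem has no polynomial compression unless NP ⊆ coNP/poly.

Take $t$ nontrivial instances of Clique with the same $\kappa$ and at most $N_0$ vertices each. Let $H$ be their disjoint union, and apply the reduction with $Q=2$ and $L=\lceil\log_2(tN_0)\rceil$. Then $k+D\le N_0^{O(1)}L$, as required. □

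**Remark 1** The two extreme choices of the base also answer the questions that conclude [4]. The choice $Q=2$ shows NP-hardness with two sizes. The choice $L=1$ shows W[1]-hardness with polynomially bounded data.

### 3.2 Subexponential Time if FPT = W[1]

We now prove the implication 1 ⇒ 2 of Theorem 3. In this subsection $\Pi$ is a constant. Fix an integer $r$ with $2\le r\le k$, and let $\theta=\lceil k/r\rceil$. We split a solution into $r$ pieces, each of which has a short description that does not refer to the other pieces.

**Lemma 5** *In time $2^{O(\theta\log r)}n^{O(1)}$ we can list a family $\mathcal L$ of sets of tasks with the following property. If there is a solution with at most $k$ tasks, then some such solution is a disjoint union of $r$ members of $\mathcal L$, possibly empty.*

*Proof* Among tasks of one size, call a task *better* than another if it ends further right, with ties broken in a fixed way. We use the greedy procedure of [4]. In round $s$ it finds the leftmost uncovered edge $e_s$, chooses a size, and picks the best unpicked task $x_s$ of that size that uses $e_s$.

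Suitable choices give a solution with at most $k$ tasks. Indeed, if such a solution contains all earlier picks, then it has another task on $e_s$. Choose the size of this task, and exchange the task for $x_s$ unless $x_s$ is already present. We fix such an execution.

*Two kinds of picks.* For each size, list its tasks in order of their start vertices. Form the Cartesian tree [13] of this list: the best task is the root, and the two remaining parts of the list are treated recursively. The parent of a task is then its nearest better task on one of the two sides.

Let $F_s$ be the prefix of the list of $x_s$ that consists of the tasks whose first edge is $e_s$ or lies to its left. All tasks of $F_s$ that are better than $x_s$ were picked earlier. The *staircase* of $F_s$ is the sublist of those tasks that are better than all later tasks in $F_s$. We call $x_s$ *exposed* if it is on this staircase, and *hidden* otherwise. If $x_s$ is hidden, then its nearest better tasks lie in $F_s$, so its Cartesian parent is an earlier pick.

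If $x_s$ is exposed, let $j_s$ be its position on the staircase. Its predecessors on the staircase were picked earlier. They were exposed at that time, because a task on the staircase of a prefix is also on the staircase of every shorter prefix that contains it. No successor of $x_s$ on the staircase has been picked yet, because $x_s$ would have been preferred.

Now let $x_{s'}$ be the next exposed pick of the same size. Its $j_{s'}-1$ predecessors were picked by round $s$, so they are among the first $j_s$ tasks of the staircase of $F_s$. Thus, for each size, the positions start at 1 and increase by at most 1 at a time. Their total variation, summed over all sizes, is at most $2k$.

*A tree on the picks.* Add a dummy task that ends at the leftmost vertex, and make it the root. The parent of a hidden pick is its Cartesian parent. The parent of an exposed pick $x_s$ is a pick, or the dummy, with the rightmost end among those that end before $e_s$. Parents are always picked before their children.

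Let $z_s\in\mathbb N^\Pi$ count, by size, the earlier picks that use $e_s$. Each pick is counted during an interval of rounds, so $z_1,z_2,\dots$ has total $\ell_1$-variation at most $2k$.

If $x_s$ is exposed, then $e_s$ is the first edge after the end of its parent whose demand exceeds the total size described by $z_s$. Indeed, each edge in between is covered by earlier picks, and all of those also use $e_s$. Hence $x_s$ is determined by its size, $z_s$, $j_s$ and the end of its parent.

*The pieces.* We partition the edges of the tree into at most $r$ subtrees with at most $2\theta$ edges each. To do so, take a lowest node with at least $\theta$ edges below it, and split off some of its branches with between $\theta$ and $2\theta$ edges in total. Repeat until fewer than $\theta$ edges remain. A *piece* is the node set of one subtree without its top node. The pieces partition the picks.

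The code of a piece names the top node. For each node of the subtree it has two bits, which indicate the Cartesian children that are its hidden children in the subtree. Whenever the decoder generates a node, starting with the top, it reads these bits and immediately generates those children.

The code also lists the exposed picks of the piece in order of their rounds. For each one it gives the size, $z_s$, $j_s$, and the number $d_s$ of nodes generated so far that end before $e_s$. The parent has already been generated, and its end is the $d_s$-th smallest end of a generated node. So the decoder can recover $x_s$.

The numbers $d_s$ are nondecreasing, and passing to a subsequence does not increase total variation. Hence all $z_s$, $j_s$ and $d_s$ of a piece are given by $O(\theta)$ differences of total absolute value $O(k)$. The number of codes is therefore at most $2^{O(\theta\log r)}n$. We decode all of them and discard the invalid ones. □

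It remains to test whether $r$ pieces form a solution, while inspecting only two of them at a time.

*Proof of Theorem 3, implication 1 ⇒ 2* Guess the cardinalities of the pieces, with sum at most $k$. We build a constraint system with variables $Y_1,\dots,Y_r\in\mathcal L$, which must have these cardinalities and be pairwise disjoint.

Fix a total order of all task endpoints that refines the order along $G$. For any solution with at most $k$ tasks, $G$ can be cut into $r$ consecutive, possibly empty, segments, each with at most $2\theta$ endpoints of the solution in its interior. For segment $i$ we introduce a variable $Z_i$ whose value specifies:

- the two boundary vertices of the segment;
- for each piece and each size, the number of its tasks of that size on the first edge of the segment;
- the sequence of interior endpoints, each recorded only by its piece, its size, and whether it is a start or an end.

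There are at most $n^{O(1)}(k+1)^{r\Pi}(2r\Pi+1)^{2\theta}$ such values. We regard the boundary vertices as the first and last entries of the sequence. A value then determines a claimed load between any two consecutive entries.

We require that the segments fit together to form $G$. For all $i,a,b$, including $a=b$, we impose the following constraint on $(Z_i,Y_a,Y_b)$. First, the counts and the joint subsequence recorded for pieces $a$ and $b$ must be the true ones. This assigns a vertex to each of their entries. Second, whenever two consecutive entries of the whole sequence have known vertices, the claimed load must cover every edge between them.

If all constraints hold, then each recorded sequence is correct, since any two of its entries are in the correct order. So the claimed loads are the true loads, and $\bigcup_aY_a$ is a solution. Conversely, the solution of Lemma 5 satisfies the system.

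There are $O(r^3)$ constraints, each on at most three variables. Create a graph with one vertex for each constraint and each tuple satisfying it, and join consistent tuples of different constraints. The system is satisfiable if and only if this graph has a clique with one vertex per constraint. If FPT = W[1], the total running time is
$$F(r)\,2^{O(\theta\log r+r\log k)}n^{O(1)}$$
for a computable $F$. Let $r$ grow with $k$ so slowly that $r\le\log k$ and $F(r)\le k$ for large $k$. The running time is then $2^{o(k)}n^{O(1)}$. □

## 4 Resource Augmentation

We now prove the unweighted part of Theorem 2. As in [4], we combine a greedy sweep with a dynamic program for the regions of much larger tasks. The new ingredients are the decomposition and the order in which tasks are chosen.

Contract all edges of demand zero, and number the remaining edges $1,\dots,|E|$. Put $\eta=1/\lceil10/\delta\rceil$ and $\Delta=\log_2(1/\eta)\ge4$. The *class* of task $i$ is $\ell=\lfloor\log_{1+\eta}p_i\rfloor$, and its rounded size is $\tilde p_i=(1+\eta)^\ell$. Let $\hat u_e=u_e/(1+\delta)$.

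### 4.1 Towers

Fix a solution $OPT$ with at most $k$ tasks, and let $\lambda(e)=p(OPT\cap T_e)>0$. A nonempty interval $I$ of edges is a *tower* if $\eta\lambda(e)>\lambda(e')$ for every $e\in I$ and every edge $e'$ adjacent to $I$. The whole path is a tower.

Two towers that are not nested are disjoint and non-adjacent. Otherwise each would contain an edge adjacent to the other, and each of these two edges would have a larger load than the other.

The *children* of $I$ are the maximal towers properly contained in $I$. An edge of $I$ that lies in no child is an *own edge*. Since children are non-adjacent, $I$ has an own edge.

Let $S_I$ consist of the tasks of $OPT$ that are contained in $I$ and use an own edge. Every other task of $OPT$ on an own edge $e$ uses an edge adjacent to $I$. Therefore
$$p(S_I\cap T_e)\ge(1-2\eta)\lambda(e).\tag{1}$$
In particular, $S_I\ne\emptyset$.

**Lemma 6** *Along the own edges of a tower, taken from left to right, $\log_2\lambda$ has total variation at most $4k\Delta$.*

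*Proof* Consider a threshold $\xi$ above the minimum of $\log_2\lambda$ on the own edges of $I$. A *hill* at $\xi$ is a maximal sequence of consecutive own edges with $\log_2\lambda\ge\xi$. The total variation is at most twice the integral over $\xi$ of the number of hills.

The function $\lambda$ is constant on each of at most $2k$ intervals that partition the path. A hill is determined by one such interval containing a lowest edge of the hill. So at most $2k$ distinct hills occur, and it suffices to show that each occurs for a range of thresholds of length at most $\Delta$.

Suppose this fails for a hill $J$. Then $\eta\min_J\lambda>\lambda(e')$ for each own edge $e'$ next to $J$ in the sequence, and at least one such $e'$ exists. Let $I'$ be the maximal subinterval of $I$ that contains $J$ and no other own edge.

Every child inside $I'$ is adjacent to an edge of $J$, so $\min_{I'}\lambda=\min_J\lambda$. An edge adjacent to $I'$ is either one of the edges $e'$ or is adjacent to $I$, in which case its load is smaller still. Thus $I'$ is a tower properly contained in $I$. This contradicts the fact that $J$ consists of own edges. □

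Next we *release* tasks of $S_I$ in batches. Scan the own edges from left to right. Suppose that the unreleased tasks of $S_I$ on the current edge $e$ have sizes $q_1\ge q_2\ge\cdots$ with sum greater than $\eta\lambda(e)$. Since $\sum_{r\ge1}1/(r(r+1))=1$, there is an $r$ with
$$q_r\ge\frac{\eta\lambda(e)}{r(r+1)}.$$
Release the first $r$ tasks, in this order. Repeat until the unreleased size on $e$ is at most $\eta\lambda(e)$. By (1), the released tasks on $e$ then have total rounded size at least
$$\frac{1-3\eta}{1+\eta}\,\lambda(e)\ge\hat u_e.\tag{2}$$

**Lemma 7** *The classes of the released tasks of a tower, in order of release, have total variation at most $8k/\eta^2$.*

*Proof* The logarithms of the sizes in a batch of $r$ tasks at $e$ are nonincreasing, and they lie between $\log_2\lambda(e)-\Delta-2r$ and $\log_2\lambda(e)$. Inserting them after $e$ in the sequence of Lemma 6 adds at most $2\Delta+4r$ to its variation. Hence the logarithms of the released sizes have variation at most $6k\Delta+4k\le7k\Delta$. Since $\log_2(1+\eta)\ge\eta$, the classes have variation at most $7k\Delta/\eta+k\le8k/\eta^2$. □

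### 4.2 The Dynamic Program

There is a cell $(e,\tilde k)$ for each $1\le e\le|E|+1$ and $1\le\tilde k\le k$. It stores a *reach* $e'\ge e$ and a set of at most $\tilde k$ tasks that covers $\hat u$ on the edges $e,\dots,e'-1$. We fill the cells in order of increasing $\tilde k$.

A *script* for the cell is a sequence of instructions of total budget at most $\tilde k$. Its execution maintains a pointer $\pi$, initially $e$, and a set $Y$, initially empty. There are two kinds of instruction.

- $\mathrm{pick}(\ell)$ has budget 1. Among the tasks of class $\ell$ outside $Y$ whose first edge is at most $\pi$, it adds one with the rightmost end to $Y$, if there is any.
- $\mathrm{call}(k')$, where $1\le k'<\tilde k$, has budget $k'$. It fetches the set stored in cell $(\pi,k')$ and moves $\pi$ to the reach of that cell. The fetched set is not added to $Y$.

Before each instruction and at the end, we advance $\pi$ as long as $\pi\le|E|$ and $\tilde p(Y\cap T_\pi)\ge\hat u_\pi$. The result is the union of $Y$ and the fetched sets, and its reach is the final value of $\pi$. These sets may overlap. The result is nevertheless valid, because every edge passed is covered by one of them alone.

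We execute every script whose picks name classes of input tasks and have total class variation at most $8k/\eta^2$. We store a result with the largest reach.

There are at most $n$ choices for the first class. There are $2^{O(k)}$ choices for the pattern of instructions, their budgets, and the signs of the class differences. The number of scripts is therefore at most
$$n\,2^{O(k)}\binom{8k/\eta^2+k}{k}=(1/\delta)^{O(k)}n.$$

**Lemma 8** *Suppose that exactly $\tilde k$ tasks of $OPT$ are contained in the tower $I$. If $e$ is at or to the right of the first edge of $I$, then the reach of $(e,\tilde k)$ lies beyond $I$.*

*Proof* We use induction on $\tilde k$, and build a script by scanning $I$. At a child, we write a call whose budget is the number of tasks of $OPT$ contained in that child. At an own edge, we write one pick for each task released there. Since $S_I\ne\emptyset$, each call has budget less than $\tilde k$. The total budget is at most $\tilde k$, and by Lemma 7 the algorithm executes this script.

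We maintain two invariants.

1. When the instructions for an own edge or a child begin, $\pi$ is at or beyond its first edge.
2. For every class and every edge $e'$, at least as many tasks of that class have last edge at least $e'$ in $Y$ as among the tasks released so far.

For the second invariant, suppose that the two numbers are equal and a task with last edge at least $e'$ is released. Then some released task of this class with last edge at least $e'$ is outside $Y$. Its first edge is at most $\pi$ by the first invariant. So the task picked also has last edge at least $e'$.

For the first invariant, a call moves $\pi$ beyond the child by induction. Suppose that $\pi$ is still at an own edge after the picks for this edge. All tasks of $Y$ have first edge at most $\pi$. The second invariant and (2) give $\tilde p(Y\cap T_\pi)\ge\hat u_\pi$, so the pointer advances. □

We output the set of any cell $(1,\tilde k)$ with reach $|E|+1$. By Lemma 8, applied to the whole path, there is such a cell whenever $OPT$ exists. The running time is $(1/\delta)^{O(k)}n^{O(1)}$.

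## 5 The Weighted Case

### 5.1 Algorithms

We complete the proof of Theorem 2. Let $OPT$ be a cheapest solution with at most $k$ tasks, which we may assume is nonempty. Guess a power of two $\Gamma$ with $\Gamma\le c(OPT)<2\Gamma$, and put $\tilde c_i=\lfloor kc_i/(\epsilon\Gamma)\rfloor$. Then $\tilde c(OPT)\le K:=\lfloor2k/\epsilon\rfloor$. A set of at most $k$ tasks with rounded cost at most $\tilde c(OPT)$ costs at most $c(OPT)+\epsilon\Gamma\le(1+\epsilon)c(OPT)$.

Give each cell an additional cost budget in $\{0,\dots,K\}$. A pick now also prescribes the rounded cost of its task, and a call prescribes the cost budget of its cell. These amounts must sum to at most the cost budget of the current cell. This multiplies the number of scripts by at most $\binom{K+k}{k}=(1/\epsilon)^{O(k)}$.

Lemma 8 holds with the cost budget equal to the rounded cost of the tasks of $OPT$ contained in $I$. The proof is the same, with the second invariant stated for each pair of class and rounded cost. We return the cheapest complete cover found.

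If there are only $\Pi$ sizes, we use the exact sizes and the original demands, and execute all scripts that consist only of picks. There are $(\Pi/\epsilon)^{O(k)}$ of them. Release each task of $OPT$ at its first edge. The same two invariants show that the corresponding script covers the path. □

### 5.2 Lower Bound

With only two sizes, the size of a task cannot carry a base-$Q$ digit. Instead, we let a messenger carry the digit from one counter to the other, and we use the costs to enforce flow conservation.

**Lemma 9** *From a counter program we can construct, in time polynomial in its length and $Q$, a weighted instance with sizes 1 and 2 and $D\le w+1$, together with an integer $C\le(w+1)(w+R(4Q+4))$, such that:*

1. *if there is a run, then there is a solution with $9R$ tasks and cost $C$;*
2. *if there is a solution of cost at most $C$, with any number of tasks, then there is a run.*

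*Proof* The path is a sequence of windows joined by bridges. It begins with one window $W_{0,j}=\{0\}$ for each counter $j$. For each step $t$ we append, in this order:

- a one-vertex window $\mathrm{in}_t$;
- first for $j=a_t$ and then for $j=b_t$: copies $A_{t,j,d}$ of $X_{t-1,j}$ for $0\le d<Q$, copies $B_{t,j,d}$ of $X_{t,j}$ for $0\le d<Q$, and one more copy $W_{t,j}$ of $X_{t,j}$;
- a one-vertex window $\mathrm{out}_t$.

Values increase along each window. The last $W$-window of each counter is $\{0\}$. We give *supply* $+1$ to each $W_{0,j}$ and each $\mathrm{in}_t$, and supply $-1$ to each last $W$-window and each $\mathrm{out}_t$. The demand of an edge is the total supply to its left.

Let $j\in\{a_t,b_t\}$ and $x\in X_{t-1,j}$. For each digit $d$, let $y=x+dg_t$ if $j=a_t$, and $y=x-dg_t$ otherwise. If $y\in X_{t,j}$, we include three *counter tasks*:

- size 1, from $x$ in the previous $W$-window of $j$ to $x\in A_{t,j,d}$;
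- size 2, from $x\in A_{t,j,d}$ to $y\in B_{t,j,d}$;
- size 1, from $y\in B_{t,j,d}$ to $y\in W_{t,j}$.

For each $t$ and $d$ we also include three *messengers* of size 1:

- from $\mathrm{in}_t$ to the last vertex of $A_{t,a_t,d}$;
- from the first vertex of $B_{t,a_t,d}$ to the last vertex of $A_{t,b_t,d}$;
- from the first vertex of $B_{t,b_t,d}$ to $\mathrm{out}_t$.

The cost of a task is its size times the number of bridges it uses. Let $C$ be the total demand of the bridges. The bound on $C$ holds because there are $w+R(4Q+4)$ windows.

Given a run, select for each step the six counter tasks and three messengers that correspond to it. The tasks of one counter provide one unit from its first to its last $W$-window. The messengers of step $t$, together with the second units of its two tasks of size 2, provide one unit from $\mathrm{in}_t$ to $\mathrm{out}_t$. They overlap only inside windows. This is a solution of cost $C$.

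Conversely, a solution of cost at most $C$ covers every bridge exactly. So in each window, the total size starting there minus the total size ending there equals the supply.

We determine the shape of the solution by induction on $t$. Exactly one task leaves the previous $W$-window of each of $a_t$ and $b_t$. Exactly one task leaves $\mathrm{in}_t$, and exactly one enters $\mathrm{out}_t$, say from $B_{t,b_t,d}$. Hence a task of size 2 leaves $A_{t,b_t,d}$. This window must therefore receive both the counter task of $b_t$ and the messenger from $B_{t,a_t,d}$. In the same way, $A_{t,a_t,d}$ receives the counter task of $a_t$ and the messenger from $\mathrm{in}_t$.

No task is left to enter the windows of the other digits. Each of the two $B$-windows in use receives two units. It sends one by its unique messenger and the other to the next $W$-window. This completes the induction, and it shows that both counters use the same digit.

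Consider a window of supply zero that receives $q\in\{1,2\}$ units. The tasks passing over it provide $q$ units less than its demand, and messengers starting or ending in it provide at most $q-1$ units. Hence the outgoing counter task starts at a value no larger than that at which the incoming one ends.

So no handover increases a counter, and each step preserves the sum of the counters. All counters start and end at zero, so no handover decreases a counter either. The chosen digits form a run. □

*Proof of Theorem 1(c)* Combine Lemmas 1 and 9. Now $k=9R=hL$ with $h=18\kappa(\kappa-1)$. As before, choose the least $L$ with $\gamma(hL)\ge h$, and let $Q=\lceil N^{1/L}\rceil$.

Put $\delta=1/(w+1)$ and $\epsilon=1/(C+1)$. Resource augmentation has no effect, and $(1+\epsilon)C<C+1$. Therefore $H$ has a $\kappa$-clique if and only if the algorithm returns a solution of cost at most $C$.

We have $1/\epsilon\le F(\kappa)Q$ for a computable $F$. Hence $(1/\epsilon)^{k/\gamma(k)}\le(2F(\kappa))^LN$, and Clique is FPT. □

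## 6 Conclusion and Open Questions

Assuming FPT ≠ W[1], we determined how the running time for UFP-cover depends on the number of sizes, the resource augmentation and the accuracy of the cost, up to constant factors in the exponents. We do not know the best constants. For a fixed number of sizes the assumption is also necessary. It remains open whether the same holds under resource augmentation, that is, whether FPT = W[1] implies an algorithm with running time $(1/\delta)^{o(k)}n^{O(1)}$.

## References

1. Bar-Noy, A., Bar-Yehuda, R., Freund, A., Naor, J., Schieber, B.: A unified approach to approximating resource allocation and scheduling. J. ACM **48**(5), 1069–1090 (2001)
2. Bodlaender, H.L., Groenland, C., Nederlof, J., Swennenhuis, C.M.F.: Parameterized problems complete for nondeterministic FPT time and logarithmic space. arXiv:2105.14882 (2021)
3. Bodlaender, H.L., Jansen, B.M.P., Kratsch, S.: Kernelization lower bounds by cross-composition. SIAM J. Discrete Math. **28**(1), 277–305 (2014)
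4. Cristi, A., Mari, M., Wiese, A.: Fixed-parameter algorithms for unsplittable flow cover. Theory Comput. Syst. **67**, 89–124 (2023)
5. Doron-Arad, I., Grandoni, F., Kulik, A.: Unsplittable flow on a short path. In: IPEC 2024. arXiv:2407.10138
6. Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: On completeness for W[1]. Theor. Comput. Sci. **141**, 109–131 (1995)
7. Folwarczný, L., Sgall, J.: General caching is hard: even with small pages. arXiv:1506.07905 (2015)
8. Ganian, R., Rocton, M., Unterberger, D.: The parameterized complexity landscape of the unsplittable flow problem. arXiv:2410.16964 (2024)
9. Höhn, W., Mestre, J., Wiese, A.: How unsplittable-flow-covering helps scheduling with job-dependent cost functions. Algorithmica **80**(4), 1191–1213 (2018)
10. Koana, T., Kumabe, S.: On problems exactly as hard as FPT = W[1]. arXiv:2612.10657 (2026)
11. Li, M.: A 2-approximation for UFP-cover with at most two heights per edge. arXiv:2612.46229 (2026)
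12. Martínez-Muñoz, T., Wiese, A.: FPT and FPT-approximation algorithms for unsplittable flow on trees. In: ESA 2021
13. Vuillemin, J.: A unifying look at data structures. Commun. ACM **23**(4), 229–239 (1980)
14. Wiese, A.: A $(1+\epsilon)$-approximation for unsplittable flow on a path in fixed-parameter running time. In: ICALP 2017, pp. 67:1–67:13
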